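# Dimension Lower Bounds for Zeroth-Order Stochastic Composite Optimization with Nonconvex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Yu and Huang find a $(\gamma,\delta,\epsilon)$-proximal Goldstein stationary point of a stochastic Lipschitz loss plus a convex regularizer on $\mathbb R^d$ with $O(d^{3/2}\delta^{-1}\epsilon^{-3})$ function evaluations. Recent work removes a factor $\sqrt d$ from this bound. We show that one can instead remove the convexity of the regularizer, and that **the two improvements cannot be combined**.

We construct nonconvex regularizers, fully known to the algorithm, for which every randomized algorithm needs $\tilde\Omega(d^{5/4}\delta^{-1}\epsilon^{-3})$ evaluations when $d\le\epsilon^{-4}$. When $d\le\epsilon^{-2}$, every algorithm with polynomially many evaluations needs $\tilde\Omega(d^{1/2}\delta^{-1}\epsilon^{-3})$ samples. Their variance-reduced algorithm, run with $d$ directions per sample, matches this sample bound up to logarithmic factors.

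Here the Lipschitz constant and initial gap are one, $\delta\le1$, $\gamma\le\delta/\epsilon$, and $d$ and $1/\epsilon$ are at least polylogarithmic in the parameters. All points at which a sample is evaluated must be chosen before its values are seen. The optimal exponent of $d$ for evaluations remains between $5/4$ and $3/2$.

## 1 Introduction

We study the oracle complexity of the composite problem

$$\min_{x\in\mathbb R^d}\ \phi(x):=F(x)+h(x),\qquad F(x)=\mathbb E_\xi[f_\xi(x)],\tag{1}$$

where the Lipschitz functions $f_\xi$ are available only through their values and the regularizer $h$ is known. Let $G$ be the Lipschitz parameter and $\Delta$ the initial gap, and write

$$N_\star:=G^2\Delta\,\delta^{-1}\epsilon^{-3}.$$

For convex $h$, Chen, Yu and Huang (2025) introduced the $(\gamma,\delta,\epsilon)$-proximal Goldstein stationary point (PGSP). Their zeroth-order proximal gradient descent algorithm (0-PGD) with variance reduction finds one with $O(d^{3/2}N_\star)$ evaluations. A factor $d$ pays for the lack of gradients, and a factor $\sqrt d$ pays for randomized smoothing. The second factor has since been removed by Li, Tsuchiya and Yamanishi (2026), and for convex constraints by Buzaglo and Kornowski (2026). The resulting order $dN_\star$ matches the lower bounds of Zhang et al. (2026) and Xia and Yuan (2026) in their respective settings.

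These developments suggest that the factor $\sqrt d$ is only a weakness of 0-PGD. However, the faster methods use the convexity of $h$, and 0-PGD does not need it (Theorem 1). Our main results show that, on this larger problem class, the whole factor $\sqrt d$ is necessary in the number of samples (Theorem 2). A factor $d^{1/4}$ is necessary in the number of evaluations (Theorem 3). To our knowledge, these are the first lower bounds for PGSPs against randomized algorithms that exceed $N_\star$ samples or $dN_\star$ evaluations.

**Table 1:** Complexity of finding a PGSP when $\Delta\ge\delta G$. Our lower bounds use the batch oracle of Definition 1, $\gamma\le\delta/\epsilon$, and at least polylogarithmic $d$ and $G/\epsilon$. The sample lower bound assumes polynomially many evaluations.

| Regularizer | Samples | Evaluations | Reference |
|---|---|---|---|
| Convex | $O(d^{3/2}N_\star)$ | $O(d^{3/2}N_\star)$ | Chen et al. (2025) |
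| Convex | $O(N_\star)$, with gradients | $O(dN_\star)$ | Li et al. (2026) |
| Nonconvex | $O(d^{1/2}N_\star)$ | $O(d^{3/2}N_\star)$ | Theorem 1 |
| Nonconvex | $\tilde\Omega(d^{1/2}N_\star)$ if $d\le(G/\epsilon)^2$ | $\tilde\Omega(d^{5/4}N_\star)$ if $d\le(G/\epsilon)^4$ | Theorems 2 and 3 |

### 1.1 Paper Organization

Section 2 fixes the assumptions and the oracle model. Sections 3 and 4 extend PGSPs and 0-PGD to nonconvex regularizers. Section 5 states the lower bounds, Section 6 constructs the hard instances, and Section 7 concludes. Related works and all proofs are in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $s_+=\max\{s,0\}$ and $[s]_a^b=\min\{b,\max\{a,s\}\}$. Unmarked norms are Euclidean or operator norms, and $O(\cdot)$ hides absolute constants.

### 2.1 Problem Formulation

**Assumption 1.** Each $f_\xi$ is $L_\xi$-Lipschitz on $\mathbb R^d$, and $\mathbb E L_\xi^2\le G^2$.

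**Assumption 2.** The function $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and the initial point $x_0=0$ satisfies $\phi(x_0)-\inf\phi\le\Delta$.

Assumption 1 is that of Chen et al. (2025). Throughout, $0<\epsilon\le G$ and $\Delta\ge\delta G$.

**Definition 1 (Batch oracle).** In each round, a randomized algorithm chooses a nonempty finite batch of points in $\mathbb R^d$. A fresh sample $\xi$ is then drawn, and the exact values of $f_\xi$ on the batch are returned. The number of **samples** is the number of rounds. The number of **evaluations** is the total size of the batches. The algorithm knows $h$ and has unlimited computation.

**Remark:** This model contains the two-point and four-point estimators of Chen et al. (2025), as well as coordinatewise finite differences. Proximal steps are free, for every stepsize.

### 2.2 Fundamentals of Nonsmooth Analysis

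Let $\partial F$ be the Clarke subdifferential. The **Goldstein subdifferential** is $\partial_\delta F(x)={\rm conv}\bigcup_{\|x'-x\|\le\delta}\partial F(x')$. The set $\partial F(x)$ is the convex hull of limits of gradients at points that approach $x$ and avoid any prescribed null set (Clarke, 1990, Theorem 2.5.1).

The **Fréchet subdifferential** $\hat\partial h(x)$ consists of the vectors $u$ with $h(x')\ge h(x)+\langle u,x'-x\rangle-o(\|x'-x\|)$.

### 2.3 Zeroth-Order Gradient Estimation

Let $f_\delta(x)$ be the average of $f$ over the ball of radius $\delta$ around $x$.

**Lemma 1 (Lin, Zheng and Jordan, 2022).** Let $f$ be $L_f$-Lipschitz. Then $|f_\delta-f|\le\delta L_f$, $\nabla f_\delta(x)\in\partial_\delta f(x)$, and $\nabla f_\delta$ is $c_0\sqrt dL_f/\delta$-Lipschitz for an absolute constant $c_0$. For $u$ uniform on the unit sphere, the estimator

$$\hat g(x;u,f)=\frac d{2\delta}\,[f(x+\delta u)-f(x-\delta u)]\,u$$

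has mean $\nabla f_\delta(x)$ and second moment at most $16\sqrt{2\pi}\,dL_f^2$.

## 3 Proximal Goldstein Stationary Points for Nonconvex Regularizers

Under our assumptions, ${\rm prox}_{\gamma h}(x)=\arg\min_{x'}\{h(x')+\|x'-x\|^2/(2\gamma)\}$ is a nonempty set.

**Definition 2.** A point $x$ is a **$(\gamma,\delta,\epsilon)$-PGSP** if $\|x-x^+\|\le\gamma\epsilon$ for some $g\in\partial_\delta F(x)$ and some $x^+\in{\rm prox}_{\gamma h}(x-\gamma g)$.

For convex $h$, this is the definition of Chen et al. (2025).

**Proposition 1.**

1. Let $x$ be a $(\gamma,\delta,\epsilon)$-PGSP with $\gamma\le\delta/\epsilon$. Then some $x^+$ within distance $\delta$ of $x$ admits $g\in\partial_{2\delta}F(x^+)$ and $u\in\hat\partial h(x^+)$ with $\|g+u\|\le\epsilon$.
2. Suppose $x\in{\rm prox}_{\gamma_0h}(x+\gamma_0u)$, $g\in\partial_\delta F(x)$ and $\|g+u\|\le\epsilon/4$. Then $x$ is a $(\gamma,\delta,\epsilon)$-PGSP for every $\gamma\le\gamma_0/2$.

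**Remark:** A lower bound needs some restriction on $\gamma$. If ${\rm dom}\,h$ is bounded, every feasible point is a PGSP for large $\gamma$. The range $\gamma\le\delta/\epsilon$ includes the stepsizes of 0-PGD.

## 4 The 0-PGD Algorithm with a Nonconvex Regularizer

We run variance-reduced 0-PGD with $d$ independent directions $u_1,\dots,u_d$ for each sample, that is, with the estimator $\bar g(x)=\frac1d\sum_{i=1}^d\hat g(x;u_i,f_\xi)$.

**Algorithm 1.** The inputs are a stepsize $\gamma_0$, a period $B$ and a number of iterations $N$. For $t=0,\dots,N-1$:

1. If $B$ divides $t$, let $g_t$ be the average of $B^2$ independent copies of $\bar g(x_t)$.
2. Otherwise, let $g_t-g_{t-1}$ be the average of $B$ independent copies of $\bar g(x_t)-\bar g(x_{t-1})$. Each copy uses the same sample and directions at both points.
3. Choose $x_{t+1}\in{\rm prox}_{\gamma_0h}(x_t-\gamma_0g_t)$.

Output a uniformly random element of $x_1,\dots,x_N$.

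**Theorem 1 (Convergence of 0-PGD without Convexity).** Let $\bar L=\sqrt{(c_0^2+1)d}\,G/\delta$ and $\gamma_0=1/(8\bar L)$. Under Assumptions 1 and 2, there are $B=O(G/\epsilon)$ and $N=O(\bar L\Delta/\epsilon^2)$ such that, with probability at least $2/3$, the output is a $(\gamma,\delta,\epsilon)$-PGSP for all $\gamma\le\gamma_0/2$. The algorithm uses $O(d^{1/2}N_\star)$ samples and $O(d^{3/2}N_\star)$ evaluations.

**Comparison with Existing Results:** Theorem 1 combines the smoothing analysis of Chen et al. (2025) with the descent argument that Xu, Jin and Yang (2019) use for smooth losses and nonconvex regularizers. It serves as the benchmark for the next section.

## 5 Lower Bounds

In both theorems, $c,C>0$ are absolute constants and algorithms are as in Definition 1. We say that an algorithm **fails on $h$** if there is a loss satisfying Assumptions 1 and 2 for which, with probability at least $3/4$, its output is not a $(\gamma,\delta,\epsilon)$-PGSP for any $\gamma\in(0,\delta/\epsilon]$.

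**Theorem 2 (Lower Bound on Samples).** Let $Q\ge1$ and $L=1+\log(dN_\star Q)$, and suppose $\min\{d,G/\epsilon\}\ge CL^6$. There is a regularizer $h$, continuous on its compact domain, on which every algorithm fails if it uses at most $Q$ evaluations and at most

$$cL^{-20}\,\min\Big\{d^{1/2},\frac G\epsilon\Big\}\,\frac{G^2\Delta}{\delta\epsilon^3}\quad\text{samples}.$$

**Theorem 3 (Lower Bound on Function Evaluations).** Let $L=1+\log(dN_\star)$, and suppose $\min\{d,G/\epsilon\}\ge CL^6$. There is a regularizer $h$, continuous on its compact domain, on which every algorithm fails if it uses at most

$$cL^{-20}\,\min\Big\{d^{5/4},\frac{dG}\epsilon\Big\}\,\frac{G^2\Delta}{\delta\epsilon^3}\quad\text{evaluations}.$$

**Comparison with 0-PGD:** For $d\le G^2/\epsilon^2$ and polynomially many evaluations, Theorems 1 and 2 determine the sample complexity up to logarithmic factors, jointly in $d,G,\Delta,\delta,\epsilon$. In this range they also show that $d^{3/2}N_\star$ evaluations are optimal, up to such factors, among algorithms that spend at least $d$ evaluations on each sample. Theorem 3 places no condition on the batch sizes.

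**Comparison with Convex Regularizers:** Our regularizers have compact domains, so they satisfy the growth condition in Assumption 3 of Chen et al. (2025). Convexity is the only hypothesis of that paper that they violate.

## 6 The Hard Instances

The building block is a *puzzle* made of $T$ hidden ReLU units. Unit $j$ is switched on by raising a secret set $K_j$ of coordinates, its *key*. When on, it adds a secret vector $-\theta_j$ to the gradient. The sum $\theta_1+\dots+\theta_j$ lies near a lattice coset that encodes $K_{j+1}$.

The regularizer pushes upward on the keys found so far. Since a PGSP averages gradients of $F$ but not of $h$, this push can be balanced only by gradients in which those units are on. The regularizer then decodes the next key and pushes on it too.

A puzzle therefore forces about $T$ successive estimation tasks, even at Goldstein radius of order $\sqrt T$, while using only $\tilde O(T)$ of the gap. Up to logarithms, this is $\sqrt T$ times the usual number $\Delta/(\delta\epsilon)$ of tasks. A binary tree chains $2^J$ puzzles in the same coordinates.

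### 6.1 Puzzles

Fix integers $T\ge2$, $J\ge1$, $D$ and $m\ge\max\{J,\log T\}$, with $m$ larger than a suitable absolute constant. Fix also $\tau\in(0,1]$. We use two options, one for each theorem.

- **Option S (samples):** $D\ge m^5T$ and $\sigma=0$.
- **Option E (evaluations):** $D\ge m^5T^2$ and $\sigma=\sqrt{T/D}$.

Put $n=256mT$, $\ell=10^9m$, $\rho=10\ell\sqrt T$, $H=10\rho\sqrt T$, $w_l=2^lH$ and $\varsigma=1/400$. In both options $\sigma\rho\le1/m$. The variable is $x=(q,y,v^1,\dots,v^J)$, where $q\in\mathbb R^n$, $y=(z,p)\in\mathbb R^D\times\mathbb R^D$ and $v^l\in\mathbb R^m$.

**Keys.** Split $[n]$ into $m$ rows of length $256T$. A *label* is an element of $\mathcal K=[128T]^m$. A *history* is a sequence of labels $a=(k_1,\dots,k_{|a|})$ with $1\le|a|\le T$ and $k_1=(1,\dots,1)$. Its $j$th key $K_j$ contains, from each row $i$, the $(k_j)_i$th coordinate not used by earlier keys. The keys are disjoint sets of size $m$, and $K(a)$ denotes their union. Each history has a fixed codeword $b(a)\in\mathbb R^D$, given by Lemma 2.

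**Cosets.** By the Conway–Thompson theorem (Milnor and Husemoller, 1973, Theorem II.9.5), for all large $D$ there is a self-dual lattice $\Lambda\subset\mathbb R^D$ whose nonzero vectors have length at least $\sqrt D/5$. Assign to the labels distinct cosets of $\Lambda/5$ in $\Lambda/10$, of which there are $2^D\ge|\mathcal K|$. Dividing them by $\sqrt D$ gives sets $\mathcal C_k$, $k\in\mathcal K$, at mutual distance at least $1/50$.

A *puzzle* is a history $(k_1,\dots,k_T)$ together with vectors $\theta_1,\dots,\theta_T\in\mathbb R^D$, where $\theta_T=0$. It is *valid* if

$$\|[\theta_1\cdots\theta_T]\|\le8,\qquad{\rm dist}(\theta_1+\dots+\theta_j,\ \mathcal C_{k_{j+1}})\le\tfrac1{200}\quad(1\le j<T).$$

Write $c_j=(b(k_1,\dots,k_j),\theta_j)$. For a valid puzzle, $\|[c_1\cdots c_T]\|\le9$. For a history $a$, let $Y_a$ be the compact set of all sums $\sum_{j=1}^T\mu_jc_j$, over valid puzzles that extend $a$ and over $\mu\in[0,1]^T$ with $\mu_j=1$ for $j<|a|$.

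### 6.2 The Regularizer

The domain of $h$ is given by

$$q\ge0,\quad|{\rm supp}\,q|\le14mT,\quad\|q\|\le m^2T,\quad\|y\|\le9\ell\sqrt T,\quad\|v^l\|_\infty\le3w_l.$$

On this compact set, define

$$h(x)=\sum_{l=1}^J\frac{\|v^l\|_\infty}4-\sum_{r=1}^nq_r+\frac{\|y\|^2}{2\ell}+\min_{a,\ y^a\in Y_a}\Big\{\frac\ell6\Big\|\frac y\ell-y^a\Big\|^2+2\sum_{r\notin K(a)}\min\{q_r,2\}-m|a|\Big\}.\tag{2}$$

This function is continuous on its domain and involves no secret.

### 6.3 The Loss

Take a complete binary tree of height $J$. An *instance* assigns a puzzle to each leaf $e$ and a sign vector $\omega_\nu\in\{\pm1\}^m$ to each internal node $\nu$. It is *valid* if all its puzzles are. For $\nu$ of height $l$, let

$$\beta_\nu(x)=\min_{i\in[m]}\omega_{\nu,i}v_i^l.$$

Let $\nu(e)$ be the lowest ancestor that has $e$ in its left subtree. Let $\bar y=(\bar z,\bar p)$ be the projection of $y$ onto the ball of radius $\rho$. For the puzzle at leaf $e$, put $s_j=\min_{r\in K_j}q_r$ and

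$$X_j=(s_j-1)_+-\langle c_j,\bar y\rangle-4-\mathbf 1\{j=T\}\,[\beta_{\nu(e)}+3\sqrt T]_0^{6\sqrt T}.$$

The last term is omitted for the rightmost leaf.

Let $Z_{e,j}\sim N(0,I_D)$ be independent over leaves $e$ and $j\in[T]$. Set $Z_{e,0}=0$ and $\max\emptyset=0$. With $\lg s:=\log\big([s]_1^{2m^2T}\big)$, define

$$P_e^Z=\max_{I\subseteq[T]}\Big\{\sum_{j\in I}X_j-\sigma\langle Z_{e,\max I},\bar p\rangle\Big\}-\sum_{j=1}^T\Big((s_j-1)_++\frac{\lg s_j}2\Big),\qquad P_e=\mathbb E_ZP_e^Z.\tag{3}$$

We also need a base function and a cutoff:

$$\Psi(q)=\sum_{r=1}^n\Big((q_r-1)_++\frac{\lg q_r}{2m}\Big),\qquad\chi(q)=\Big[2-\frac8n\sum_{r=1}^n[q_r]_0^1\Big]_0^1.$$

Put $R_l=(2+3l)w_l$, and $V_e=\chi P_e-H$ at the leaves. For $\nu$ of height $l$ with left child $\nu0$ and right child $\nu1$, put

$$V_\nu=(1-\chi_\nu)V_{\nu0}+\chi_\nu(V_{\nu1}-R_{l-1})-[\beta_\nu]_0^{3w_l},\qquad\chi_\nu=[\beta_\nu/w_l-1]_0^1.\tag{4}$$

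The loss is $F=\Psi+V_{\rm root}$. Expanding (4) gives $F=\Psi(q)+U(v)+\chi(q)\sum_e\lambda_e(v)P_e$, where $\lambda(v)$ is a probability vector on the leaves and $U$ is the value of $V_{\rm root}$ when all $P_e$ are replaced by zero.

A sample is $\xi=(\zeta,Z)$, with $\zeta\sim{\rm Bernoulli}(\tau)$ independent of $Z$. We set $f_\xi=\Psi+U+\chi\sum_e\lambda_eP_{e,\xi}$, where

$$P_{e,\xi}=P_e+\Big(\frac\zeta\tau-1\Big)\Xi_e\ \ \text{(Option S)},\qquad P_{e,\xi}=\frac\zeta\tau P_e^Z\ \ \text{(Option E)}.$$

Here $X_j^0=X_j+[\langle\theta_j,\bar p\rangle]_{-1}^1$ and

$$\Xi_e=\sum_{j=1}^T\big((X_j)_+-(X_j^0)_+\big)\Big[-1-\max_{j'>j}X_{j'}^0\Big]_0^1,\tag{5}$$

with the last factor equal to one for $j=T$.

### 6.4 Properties

**Proposition 2.** For a valid instance, $\mathbb Ef_\xi=F$ and $\phi(0)-\inf\phi=O(m^22^JT)$. Moreover, $\mathbb EL_\xi^2$ is $O(m^4T+1/\tau)$ in Option S and $O(m^4T/\tau)$ in Option E.

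**Proposition 3.** For a valid instance, suppose $g\in\partial_{\sqrt T/2}F(x)$, $u\in\hat\partial h(x)$ and $\|g+u\|\le1/(2m^2)$. Then $\beta_{\rm root}(x)\ge\sqrt T$.

**Proposition 4.** Let $S=2^{J-1}(T-1)$. Consider an algorithm with at most $Q$ evaluations, where $2^m\ge700(Q+1)(2^JT)^2$. In Option S, suppose it uses at most $S/(10\tau)$ samples. In Option E, suppose $Q\le\varsigma^2DTS/(10\tau)$. Then on some valid instance its output $\hat x$ satisfies $\mathbb P(\beta_{\rm root}(\hat x)>0)\le1/4$.

## 7 Conclusion

Under the batch oracle and in the stated parameter ranges, the guarantee of 0-PGD can be extended to nonconvex regularizers or made linear in $d$, but not both. For general regularizers and $d\le G^2/\epsilon^2$, smoothing with variance reduction is sample optimal up to logarithmic factors.

We have not closed the gap between $d^{5/4}$ and $d^{3/2}$ evaluations. Our bounds also do not cover adaptive reuse of a sample, or particular penalties such as the capped $\ell_1$ norm.

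## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
- G. Buzaglo, G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- L. Chen, J. Xu, L. Luo. Faster gradient-free algorithms for nonsmooth nonconvex stochastic optimization. *ICML*, 2023.
- Z. Chen, P. Yu, H. Huang. Zeroth-order methods for stochastic nonconvex nonsmooth composite optimization. arXiv:2510.04446, 2025.
- F. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
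- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.
- G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.
- M. Li, T. Tsuchiya, K. Yamanishi. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328, 2026.
- T. Lin, Z. Zheng, M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.
- Z. Liu, C. Chen, L. Luo, B. K. H. Low. Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. *ICML*, 2024.
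- D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.
- J. Milnor, D. Husemoller. *Symmetric Bilinear Forms*. Springer, 1973.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- Y. Xu, R. Jin, T. Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. *NeurIPS*, 2019.
- H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

# Appendix

## A Related Works

**Upper Bounds:** For $h=0$, Lin et al. (2022) obtain $O(d^{3/2}\delta^{-1}\epsilon^{-4})$ evaluations, and Chen et al. (2023) lower the power of $1/\epsilon$ to three. Kornowski and Shamir (2024) make the bound linear in $d$ through the conversion of Cutkosky et al. (2023). Liu et al. (2024) and Chen et al. (2025) treat convex constraints and convex regularizers by smoothing. Buzaglo and Kornowski (2026) and Li et al. (2026) give the corresponding linear bounds.

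**Lower Bounds:** Cutkosky et al. (2023) and Kornowski (2026) prove first-order lower bounds of order $N_\star$. The closest works to ours prove $\Omega(dN_\star)$ evaluations for $h=0$. Zhang et al. (2026) restrict queries to a ball. Xia and Yuan (2026) allow arbitrary queries, in high dimension and for a range of gaps. Both allow adaptive sample reuse, which we do not. Kornowski and Shamir (2022) show that efficient black-box smoothing loses a factor of about $\sqrt d$ in smoothness. Their result limits one technique, whereas Theorems 2 and 3 limit all batch algorithms.

**Techniques:** Sequential hiding goes back to Nemirovski (1994) and Carmon et al. (2020). Rare amplified samples and batch queries are as in Arjevani et al. (2023). Xia and Yuan (2026) also attach an estimation task to each stage, and use a different recursion to enlarge the gap. Lemma 3 adapts the lattice smoothing argument of Micciancio and Regev (2007), and the distribution in it is related to that of Bruna et al. (2021).

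## B Supporting Lemmas

**Lemma 2.** There are codewords $b(a)\in\mathbb R^D$ with the following properties.

1. For any two histories, the codewords of their distinct prefixes form a matrix with singular values in $[1/2,2]$.
2. For any history $a$ with $|a|<T$, any $\|z\|\le\rho$ and a uniform label $k$, we have $\mathbb P(|\langle b(a,k),z\rangle|>1)\le2^{-m}$.

*Proof.* Draw the codewords independently from $N(0,I_D/D)$, and let $s=\lceil5\rho^2\rceil=O(m^2T)$. The singular values of a $D\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt D$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence any fixed family of at most $s$ codewords has singular values in $[1/2,2]$ except with probability $2e^{-D/32}$.

Apply this to the families in item 1, and to all families of $s$ one-label extensions of a common history. There are at most $|\mathcal K|^{2s}=\exp(O(m^4T))$ such families and $D\ge m^5T$, so some choice works for all of them.

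If $s$ extensions had $|\langle b(a,k),z\rangle|>1$, then $s\le4\rho^2$, which is false. The probability in item 2 is thus at most $s/|\mathcal K|\le2^{-m}$. ∎

For $\Sigma\in\mathbb R^D$ and a label $k$, let $\mathcal D(\Sigma,k)$ be the law of $(W+\varsigma W')/\sqrt D$. Here $W$ lies in $\sqrt D(\mathcal C_k-\Sigma)$ with probabilities proportional to $e^{-\|W\|^2/2}$, and $W'\sim N(0,I_D)$ is independent of $W$.

**Lemma 3.** Let $\theta\sim\mathcal D(\Sigma,k)$ and $\theta^\circ\sim N(0,(1+\varsigma^2)I_D/D)$. Let $\mathcal L(\theta)=\exp(-\frac12\theta^\top M\theta+\langle t,\theta\rangle)$, where $t\in\mathbb R^D$, $M\succeq0$ and ${\rm tr}\,M\le\varsigma^2D^2$. Then

$$\mathbb E\mathcal L(\theta)\le2\,\mathbb E\mathcal L(\theta^\circ).$$

In particular, $\mathbb Ee^{\langle t,\theta\rangle}\le2e^{\|t\|^2/D}$, and $\mathbb P(|\langle\theta,p\rangle|>1)\le4e^{-D/(4\rho^2)}\le2^{-m}$ whenever $\|p\|\le\rho$.

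*Proof.* Put $M'=M/D$. The function $\varphi(w)=e^{-\|w\|^2/2}\,\mathbb E\mathcal L((w+\varsigma W')/\sqrt D)$ is a multiple of a Gaussian density with inverse covariance $A=I+M'(I+\varsigma^2M')^{-1}$. We have $I\preceq A\preceq2\varsigma^{-2}I$ and $\det A\le e^{\varsigma^2D}$.

The dual of $\Lambda/5$ is $5\Lambda$, whose nonzero vectors have length at least $\sqrt D$. By Poisson summation, the sum of $\varphi$ over any translate of $\Lambda/5$ equals $(1+\eta)\int\varphi/\det(\Lambda/5)$, where

$$|\eta|\le\sum_{u\in5\Lambda\setminus\{0\}}e^{-2\pi^2u^\top A^{-1}u}\le e^{-\pi^2\varsigma^2D/2}\sum_{u\in5\Lambda}e^{-\pi^2u^\top A^{-1}u}.$$

By Poisson summation again, the last sum equals $\sqrt{\det A}\sum_{w\in\Lambda/5}e^{-w^\top Aw}$ times a constant independent of $A$. Since $A\succeq I$, it is at most

$$\sqrt{\det A}\sum_{u\in5\Lambda}e^{-\pi^2\|u\|^2}\le\sqrt{\det A}\Big(1+\sum_{i\ge1}(2i+3)^De^{-\pi^2i^2D}\Big)\le2e^{\varsigma^2D/2}.$$

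Here we used that, by volume, at most $(2i+3)^D$ points of $5\Lambda$ have norm at most $(i+1)\sqrt D$.

Thus $|\eta|\le2e^{-4\varsigma^2D}\le1/3$. The same estimate with $\mathcal L=1$ applies to the normalizing constant of $W$. Therefore $\mathbb E\mathcal L(\theta)/\mathbb E\mathcal L(\theta^\circ)\le(4/3)/(2/3)=2$. The remaining claims follow from $M=0$ and the Chernoff bound. ∎

In a *random instance*, all sign vectors and all labels $k_2,\dots,k_T$ are independent and uniform. In each leaf we then draw $\theta_j\sim\mathcal D(\theta_1+\dots+\theta_{j-1},k_{j+1})$ for $j=1,\dots,T-1$ in order.

**Lemma 4.** A random instance is valid with probability at least $0.99$.

*Proof.* Each distance condition holds if $\|W'\|\le2\sqrt D$, which fails with probability at most $e^{-D/2}$.

Let $\Theta=[\theta_1\cdots\theta_T]$. For unit vectors $u,u'$, successive conditioning and Lemma 3 give $\mathbb Ee^{t\,u^\top\Theta u'}\le2^Te^{t^2/D}$. So $\mathbb P(u^\top\Theta u'>4)\le2^Te^{-4D}$. The norm $\|\Theta\|$ is at most twice the maximum of $u^\top\Theta u'$ over $\frac14$-nets of sizes at most $9^D$ and $9^T$. Hence $\mathbb P(\|\Theta\|>8)\le e^{-D}$. A union bound over the $2^J$ leaves finishes the proof. ∎

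**Lemma 5.** Let $a,a'$ be histories whose longest common prefix has length $t$. Suppose $|a'|=t+1$ and $|a|=t+\kappa$ with $\kappa\ge1$. Then ${\rm dist}(Y_a,Y_{a'})\ge\sqrt\kappa/2500$.

*Proof.* Take $(z,p)\in Y_a$ and $(z',p')\in Y_{a'}$ with weights $\mu$ and $\mu'$. Both weights equal one on $[t]$. Put $\eta^2=\sum_{j>t}(\mu_j^2+\mu_j'^2)$, so that $\eta^2\ge\kappa-1$.

The first $t$ codewords cancel and the others are distinct, so $\|z-z'\|\ge\eta/2$ by Lemma 2. This settles the case $\kappa\ge2$.

The two labels at position $t+1$ differ, so validity gives $\|p-p'\|\ge\frac1{50}-\frac2{200}-8\sqrt2\,\eta$. The case $\kappa=1$ follows from $\max\{\eta/2,\frac1{100}-12\eta\}\ge\frac1{2500}$. ∎

## C Proof of Proposition 1

**Proof of Item 1:** Take $g$ and $x^+$ from Definition 2. Then $\|x^+-x\|\le\delta$, so $g\in\partial_{2\delta}F(x^+)$. Minimality of $x^+$ gives $u=(x-x^+)/\gamma-g\in\hat\partial h(x^+)$, and $\|g+u\|\le\epsilon$.

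**Proof of Item 2:** Let $x+s\in{\rm prox}_{\gamma h}(x-\gamma g)$. The two minimality conditions give

$$\langle u,s\rangle-\frac{\|s\|^2}{2\gamma_0}\le h(x+s)-h(x)\le-\langle g,s\rangle-\frac{\|s\|^2}{2\gamma}.$$

For $\gamma\le\gamma_0/2$, this yields $\|s\|\le4\gamma\|g+u\|\le\gamma\epsilon$. ∎

## D Proof of Proposition 2

Unbiasedness is immediate from the definition of $f_\xi$.

**The gap.** We have $\sum_j|\langle c_j,\bar y\rangle|\le9\rho\sqrt T$ and $\mathbb E\max_j|\sigma\langle Z_{e,j},\bar p\rangle|\le\sqrt{2\log2T}/m\le1$. Hence

$$\sum_j|X_j-(s_j-1)_+|+\sum_j\frac{\lg s_j}2+2\,\mathbb E\max_j|\sigma\langle Z_{e,j},\bar p\rangle|\le9\rho\sqrt T+4T+6\sqrt T+mT+2\le H.\tag{6}$$

This gives $P_e\le H$, and taking $I=[T]$ in (3) gives $P_e\ge-H$. Since $R_0=2H$ and $R_l=2R_{l-1}+3w_l$, induction yields

$$-R_l\le V_\nu\le0\quad\text{for every node }\nu\text{ of height }l.\tag{7}$$

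As $0\in Y_{(k_1)}$, we have $\phi(0)\le0$. On ${\rm dom}\,h$ we have $\Psi(q)-\sum_rq_r\ge-14mT$. Thus $\phi\ge-15mT-R_J$, and the gap is $O(m^22^JT)$.

**The Lipschitz constants.** The function $\Psi$ is $2\sqrt n$-Lipschitz. Height $l$ adds at most $2R_{l-1}/w_l+1=O(l)$ to the Lipschitz constant of $U$, so $U$ is $O(m^2)$-Lipschitz. The map $x\mapsto\chi(q)\lambda(v)$ is Lipschitz into $\ell_1$ with constant $8/\sqrt n+\sum_l2/w_l\le1/\sqrt T$. Therefore

$$L_\xi\le O(m^2\sqrt T)+\max_e{\rm Lip}(P_{e,\xi})+T^{-1/2}\max_e\sup|P_{e,\xi}|.\tag{8}$$

Put $\bar Z=\sigma\max_{e,j}\|Z_{e,j}\|$. Gaussian concentration gives $\mathbb E\bar Z^2=O(\sigma^2(D+J+\log T))=O(T)$. The keys are disjoint and $\|[c_1\cdots c_T]\|\le9$, so

$${\rm Lip}(P_e^Z)\le O(\sqrt T)+\bar Z,\qquad\sup|P_e^Z|\le H+\rho\bar Z.$$

Together with (8) and $\mathbb E(\zeta/\tau)^2=1/\tau$, this proves the claim for Option E.

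For Option S, the first factor of the $j$th term of (5) vanishes unless $X_j^0>-1$. In that case the second factor of every earlier term vanishes. So at most one term is nonzero at any point. Each term is $O(1)$-Lipschitz and at most one in absolute value, and hence so is $\Xi_e$. Now apply (8). ∎

## E Proof of Proposition 3

Let $\varepsilon=m^{-2}$, and let $\mathcal B$ be the open ball of radius $\sqrt T$ around $x\in{\rm dom}\,h$. Every $x'\in\mathcal B$ satisfies

$$\|y'\|<\rho,\qquad q_r'<2m^2T,\qquad\sum_r[q_r']_0^1\le14mT+\sqrt{nT}<n/8.$$

So on $\mathcal B$ we have $\chi=1$, and neither the projection of $y$ nor the upper clip in $\lg$ is active.

By Section 2.2, we may replace $g$ by $\mathbb E\nabla F(x')$ and retain $\|g+u\|\le\varepsilon$. Here $x'$ is a finitely supported random point of $\mathcal B$ outside a null set of our choice. We exclude ties in the minima $s_j,\beta_\nu$ and breakpoints of the scalar functions applied to $q_r',s_j,\beta_\nu$. We also exclude points where some $P_e^Z$ is nondifferentiable with positive probability, a null set by the theorems of Rademacher and Fubini. At the remaining points $\nabla P_e=\mathbb E_Z\nabla P_e^Z$, and the maximum in (3) has the gradient of any maximizing piece.

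Fix a pair $(a,y^a)$ attaining the minimum in (2) at $x$. Let $\bar h\ge h$ be the function obtained by freezing this pair. If $x+t\mathbf d\in{\rm dom}\,h$ for all small $t>0$, then $\langle u,\mathbf d\rangle\le\bar h'(x;\mathbf d)$. Hence

$$\langle g,\mathbf d\rangle+\bar h'(x;\mathbf d)\ge-\varepsilon\|\mathbf d\|.\tag{9}$$

**Step 1: Only one puzzle is active.** We walk down from the root. Suppose we are at a node $\nu$ of height $l$, and that on $\mathcal B$ the difference $F-\Psi-V_\nu$ depends only on $v^{l+1},\dots,v^J$.

The function $V_\nu$ depends on $v^l$ only through $\beta_\nu$. It is nonincreasing in $\beta_\nu$, by (4), (7) and the definition of $X_T$. So the $v^l$ block of $\nabla F(x')$ is $-A(x')\,\omega_{\nu,i}\mathbf e_i$, where $i$ attains the minimum in $\beta_\nu(x')$ and $A(x')\ge0$. Moreover, $A(x')\ge1$ if $0<\beta_\nu(x')<3w_l$.

Put $M=\|v^l\|_\infty$ and $\beta=\beta_\nu(x)$. Suppose that $M>\beta+2\sqrt T$. Let $\mathbf d$ move every coordinate of $v^l$ of magnitude $M$ toward zero at unit speed. A coordinate with $\omega_{\nu,i}v_i^l=M$ never attains the minimum on $\mathcal B$. A coordinate with $\omega_{\nu,i}v_i^l=-M$ moves in the direction $\omega_{\nu,i}$. Thus $\langle g,\mathbf d\rangle\le0$ and $\bar h'=-1/4$, contradicting (9).

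Hence $M\le\beta+2\sqrt T$. Since $M\ge-\beta$, we also get $\beta\ge-\sqrt T$. There are two cases.

- If $\beta\ge2w_l+\sqrt T$, then $\chi_\nu=1$ on $\mathcal B$, and we move to the right child.
- Otherwise $M<3w_l$, so the direction $\omega_\nu$ in the block $v^l$ is feasible. By (9), $\mathbb EA\le\frac14+\varepsilon\sqrt m<\frac12$. This forces $\beta<\sqrt T$. So $|\beta_\nu|<2\sqrt T$ and $\chi_\nu=0$ on $\mathcal B$, and we move to the left child.

The walk ends at a leaf $e$. On $\mathcal B$, up to a constant, $F$ equals $\Psi+P_e$ minus the terms $[\beta_\nu]_0^{3w_l}$ along the path. From now on $k_j,K_j,c_j$ refer to this leaf. Let $I$ be a maximizer in (3) at $(x',Z)$, and let $\mu_j=\mathbb P(j\in I)$.

If the walk ever moves left, its last left move is at $\nu(e)$. At that node the last term of $X_T$ gives $\mathbb EA\ge\mu_T$, so $\mu_T<1/2$. It therefore suffices to prove $\mu_T\ge1/2$, because then the walk moves right at the root.

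**Step 2: The support of $q$ is small.** Write $\eta=q'-q$, so that $\|\eta\|^2<T$. Let $r(j)$ attain the minimum $s_j=s_j(q')$. The $q$ block $g_q$ of $g$ is the expectation of

$$\sum_{r:\,q_r'>1}\Big(1+\frac1{2mq_r'}\Big)\mathbf e_r-\sum_{j:\,s_j>1}\Big(\mathbf 1\{j\notin I\}+\frac1{2s_j}\Big)\mathbf e_{r(j)}.\tag{10}$$

Let $E$ be the part of ${\rm supp}\,q$ outside $K(a)\cup K_1\cup\dots\cup K_T$. For $r\in E$ we have $g_r\ge0$. If $q_r\le2$, the direction $-\mathbf e_r$ has $\bar h'=-1$ and violates (9). So $q_r>2$ on $E$.

Applying (9) to $-\sum_{r\in E}q_r\mathbf e_r$ now gives $\sum_{r\in E}q_r(g_r-1)\le\varepsilon\|q\|\le T$. On the other hand, for $r\in E$,

$$q_r\big(\partial_rF(x')-1\big)\ge\frac1{3m}-3\eta_r^2.$$

Indeed, if $|\eta_r|\le q_r/2$, the left side equals $q_r/(2mq_r')\ge1/(3m)$. Otherwise it is at least $-q_r\ge-2\eta_r^2$, and $\eta_r^2>1$.

Summing over $E$ gives $|E|\le12mT$. Thus $|{\rm supp}\,q\cup K(a)|\le14mT$, and raising coordinates in $K(a)$ respects the support constraint.

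**Step 3: Units with correct keys are on.** We first bound the derivative along $q$, which lets us handle the constraint on $\|q\|$. We have

$$\sum_{r:\,q_r'<1}q_r\le\sum_{r\in{\rm supp}\,q}(1+|\eta_r|)\le28mT.$$

Also $q_{r(j)}\le s_j+|\eta_{r(j)}|$ and $\sum_j|\eta_{r(j)}|\le T$. So (10) gives

$$\langle g_q-\mathbf 1,q\rangle\ge-28mT-3T-\mathbb E\sum_{j\notin I}(s_j-1)_+\ge-2H.\tag{11}$$

For the last step, compare $I$ with $[T]$ in (3) to get $\sum_{j\notin I}X_j\le2\max_j|\sigma\langle Z_{e,j},p'\rangle|$, and use (6).

Next, sum (10) over $K_j$. If $s_j>1$, the sum is at most $m-\mathbf 1\{j\notin I\}$. If $s_j<1$, it is at most $(m-1)(1+\frac1{2m})\le m-\frac12$. Hence

$$\langle g_q-\mathbf 1,\mathbf 1_{K_j}\rangle\le-\tfrac12(1-\mu_j).\tag{12}$$

Let $t\ge1$ be the length of the longest common prefix of $a$ and $(k_1,\dots,k_T)$. Put

$$\psi^2=\sum_{j\le t}(1-\mu_j)^2,\qquad\mathbf d=\sum_{j\le t}(1-\mu_j)\mathbf 1_{K_j}-\frac{2\sqrt m\,\psi}{m^2T}\,q.$$

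Suppose $\psi>0$. The direction $\mathbf d$ preserves nonnegativity and, by Step 2, the support constraint. If $\|q\|=m^2T$, then $\langle\mathbf d,q\rangle<0$. So $\mathbf d$ is feasible. It raises no coordinate outside $K(a)$, which gives $\bar h'(x;\mathbf d)\le-\langle\mathbf 1,\mathbf d\rangle$.

Since $\|\mathbf d\|\le3\sqrt m\,\psi$, inequalities (9), (11) and (12) yield

$$\psi\le\sqrt m\Big(\frac{8H}{m^2T}+6\varepsilon\Big)=O(m^{-1/2}).\tag{13}$$

**Step 4: The history $a$ is correct and complete.** Put $y^*=\sum_j\mu_jc_j$. The $y$ block of $g$ is $-y^*-(0,\sigma\mathbb EZ_{e,\max I})$. Testing against unit vectors shows $\|\sigma\mathbb EZ_{e,\max I}\|\le\sigma\sqrt{2\log2T}\le\varepsilon$.

The gradient of $\bar h$ in $y$ is $\frac43\frac y\ell-\frac13y^a$. Both $y^*$ and $y^a$ have norm at most $9\sqrt T$, so the direction $\frac34y^*+\frac14y^a-\frac y\ell$ is feasible. Applying (9) to it gives

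$$\big\|\tfrac y\ell-\tfrac34y^*-\tfrac14y^a\big\|\le2\varepsilon.\tag{14}$$

Suppose that $t<T$. Let $a'=(k_1,\dots,k_{t+1})$ and $\kappa=|a|-t\ge0$. Put $\alpha=\|y/\ell-y^a\|$ and $\alpha'={\rm dist}(y/\ell,Y_{a'})$. Replacing $\mu_1,\dots,\mu_t$ by ones shows ${\rm dist}(y^*,Y_{a'})\le9\psi$. By (13) and (14),

$$\alpha'\le\alpha/3+O(m^{-1/2}).\tag{15}$$

Since $|K(a)\setminus K(a')|\le m\kappa$, minimality of $(a,y^a)$ in (2) gives

$$\frac\ell6(\alpha^2-\alpha'^2)\le4m\kappa+m(\kappa-1).$$

By (15), the left side is at least $\ell\alpha^2/8-O(1)$. For large $m$ we obtain $\ell\alpha^2/8<5m\kappa$. In particular $\kappa\ge1$.

Lemma 5 now gives $\alpha+\alpha'\ge\sqrt\kappa/2500$, and with (15) this gives $\alpha\ge\sqrt\kappa/5000$. Since $\ell=10^9m$, we get $\ell\alpha^2/8\ge5m\kappa$, a contradiction.

Hence $t=T$, and (13) gives $\mu_T\ge1/2$. ∎

## F Proof of Proposition 4

Run the algorithm on a random instance, stopping it if it would exceed its budget. Treat its output as one more query.

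**Stages.** A *stage* is a pair $(e,i)$, where $e$ is a leaf in the left subtree of the root and $1\le i<T$. Order the $S$ stages lexicographically, with leaves from left to right. The data *known* at stage $(e,i)$ are:

- the puzzles of the leaves $e'<e$ and the sign vectors $\omega_{\nu(e')}$;
- the labels $k_1,\dots,k_i$ and vectors $\theta_1,\dots,\theta_{i-1}$ of leaf $e$.

The vector $\omega_{\rm root}$ is unknown at every stage. Call a query $x$ *blind* at stage $(e,i)$ if the following hold for leaf $e$.

1. $\beta_\nu(x)\le0$ for every $\nu$ whose sign vector is unknown.
2. Either $\chi(q)=0$, or $s_j\le1$ for all $j>i$.
3. $|\langle b(k_1,\dots,k_j),\bar z\rangle|\le1$ and $|\langle\theta_j,\bar p\rangle|\le1$ for all $j>i$.
4. In Option S, $|\langle\theta_i,\bar p\rangle|\le1$. In Option E, $|\sigma\langle Z_{e,j},\bar p\rangle|\le1$ for all $j$.

**Answers to blind queries.** By item 1, $U$ and $\lambda$ are determined by known data. Also $\lambda_{e'}=0$ for $e'>e$, because the lowest common ancestor of $e$ and $e'$ has an unknown sign vector. The terms with $e'<e$ involve only known data and the sample. It remains to consider $P_{e,\xi}$ when $\chi(q)>0$. In that case $X_j\le-2$ and $X_j^0\le-2$ for all $j>i$.

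In Option S we have $P_e=\sum_j(X_j)_+-\sum_j((s_j-1)_++\frac12\lg s_j)$. All indices $j>i$ drop out of this formula and of (5). If $\zeta=0$, then $P_{e,\xi}=P_e-\Xi_e$, in which $(X_i)_+$ cancels. By item 4, $X_i^0$ does not involve $\theta_i$. So the answer uses no unknown data if $\zeta=0$, and only $\theta_i$ if $\zeta=1$.

In Option E, suppose $I$ contains an index above $i$. Deleting all such indices increases $\sum_{j\in I}X_j$ by at least two and changes the Gaussian term by at most two. So the maximum in (3) can be restricted to $I\subseteq[i]$. The vectors $\theta_i$ and $Z_{e,i}$ then enter only through $\langle\theta_i+\sigma Z_{e,i},\bar p\rangle$, and only if $\zeta=1$. No other unknown data enter.

**A simulated run.** Answer every query by the formula just obtained for blind queries at the current stage. Put $Q_0=0$ in Option S and $Q_0=\varsigma^2DT$ in Option E. End a stage after the batch that brings its number of evaluations with $\zeta=1$ above $Q_0$. Stop if all stages end. Until then, the real and simulated runs agree up to the first query that is not blind.

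Each $\zeta$ is drawn after its batch is chosen. In Option S, ending all stages takes $S$ samples with $\zeta=1$, and their expected number is at most $S/10$. In Option E, it takes more than $SQ_0$ evaluations with $\zeta=1$, and their expected number is at most $\tau Q\le SQ_0/10$. By Markov's inequality, all stages end with probability at most $0.1$.

**Simulated queries are blind.** Fix a stage $(e,i)$ and a query number, and consider the event that this query is made during this stage. Condition on the algorithm's random seed, the known data, and the run before the stage. That run depends on the instance only through known data, so it does not alter the conditional law of the unknown data.

Let $\mathcal V$ record the following for each earlier batch of this stage:

- its sample, except for $Z_{e,i}$;
- in Option E with $\zeta=1$, the vector $\Pi(\theta_i+\sigma Z_{e,i})$, where $\Pi$ is the orthogonal projection onto the span of the batch's vectors $\bar p$.

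The event under consideration and the query are functions of $\mathcal V$. The law of $\mathcal V$ depends on the unknown data only through $\theta_i$.

In Option S, it does not depend on $\theta_i$ either, because all earlier batches of the stage have $\zeta=0$. In Option E, the likelihood ratio of $\mathcal V$ relative to $\theta_i=0$ has the form $\mathcal L(\theta_i)$ of Lemma 3, with $M=\sigma^{-2}\sum\Pi$. Since the stage has not ended,

$${\rm tr}\,M\le Q_0/\sigma^2=\varsigma^2D^2.$$

Apply Lemma 3 to each value of $\mathcal V$. For every value of $k_{i+1}$, the law of $\mathcal V$ on our event is at most twice the law obtained with $\theta^\circ$ in place of $\theta_i$. The latter does not depend on $k_{i+1}$. Later labels are independent of $(\mathcal V,k_{i+1})$. So in both options, at the cost of a factor two, we may treat the unknown labels as uniform and independent of the query.

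We now bound the probability that each condition fails.

- **Item 1.** An unknown $\omega_\nu$ matches all $m$ signs of $v^l$ with probability at most $2^{-m}$.
- **Item 2.** If $\chi(q)>0$, fewer than $64mT$ coordinates exceed one. Suppose the rows contain $n_1,\dots,n_m$ of them. Given the earlier labels, a uniform $k_j$ has $s_j>1$ with probability at most $\prod_{r=1}^m n_r/(128T)\le2^{-m}$, by the AM–GM inequality.
- **Item 3.** Use Lemma 2 for the codewords. For $i<j<T$, the vector $\theta_j$ still has a law $\mathcal D(\cdot,\cdot)$ given $\mathcal V$, the labels and $\theta_1,\dots,\theta_{j-1}$. So the tail bound of Lemma 3 applies. Recall that $\theta_T=0$.
- **Item 4.** In Option S, the same tail bound applies to $\theta_i$. In Option E, the sample is fresh, so each inequality fails with probability at most $2e^{-m^2/2}\le2^{-m}$.

The total is at most $(2^J+6T)2^{-m}$. A union bound over $S$ stages and $Q+1$ queries shows that all simulated queries are blind with probability at least $0.99$.

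Thus, with probability at least $0.89$, the real output is blind at some stage, and so $\beta_{\rm root}(\hat x)\le0$. By Lemma 4, some valid instance has $\mathbb P(\beta_{\rm root}(\hat x)>0)\le0.11/0.99<1/4$. ∎

## G Proof of Theorem 1

Given $\xi$, the estimator $\bar g$ averages $d$ independent terms. Each has mean $\nabla(f_\xi)_\delta$ and is $dL_\xi/\delta$-Lipschitz in $x$. Lemma 1 therefore gives

$$\mathbb E\|\bar g(x)\|^2\le42G^2,\qquad\mathbb E\|\bar g(x)-\bar g(x')\|^2\le\bar L^2\|x-x'\|^2.$$

Put $e_t=g_t-\nabla F_\delta(x_t)$ and $s_t=x_{t+1}-x_t$. Within each period, $e_t$ is a martingale. Its first value has second moment at most $42G^2/B^2$, and its increment at time $t$ has second moment at most $\bar L^2\mathbb E\|s_{t-1}\|^2/B$. Hence

$$\sum_{t<N}\mathbb E\|e_t\|^2\le\bar L^2\sum_{t<N}\mathbb E\|s_t\|^2+\frac{42G^2N}{B^2}.\tag{16}$$

Minimality of $x_{t+1}$ gives $h(x_{t+1})+\langle g_t,s_t\rangle+4\bar L\|s_t\|^2\le h(x_t)$. Since $\nabla F_\delta$ is $\bar L$-Lipschitz, Young's inequality yields

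$$(F_\delta+h)(x_{t+1})\le(F_\delta+h)(x_t)+\frac{\|e_t\|^2}{2\bar L}-3\bar L\|s_t\|^2.$$

The total decrease of $F_\delta+h$ is at most $\Delta+2\delta G\le3\Delta$. Summing over $t$ and using (16), we obtain

$$\frac1N\sum_{t<N}\mathbb E\big(\|e_t\|^2+\bar L^2\|s_t\|^2\big)=O\Big(\frac{\bar L\Delta}N+\frac{G^2}{B^2}\Big).$$

Let $u_t=-g_t-s_t/\gamma_0$. Then $x_{t+1}\in{\rm prox}_{\gamma_0h}(x_{t+1}+\gamma_0u_t)$ and

$$\|\nabla F_\delta(x_{t+1})+u_t\|\le\|e_t\|+9\bar L\|s_t\|.$$

For suitable $B=O(G/\epsilon)$ and $N=O(\bar L\Delta/\epsilon^2)$, this norm has mean at most $\epsilon/12$ at a uniformly random $t$. Markov's inequality, Lemma 1 and item 2 of Proposition 1 give the PGSP guarantee.

The algorithm uses at most $2NB+B^2=O(d^{1/2}N_\star)$ samples, with at most $4d$ evaluations each. ∎

## H Proof of Theorems 2 and 3

Let $\Gamma=G/\epsilon$, $D=\lfloor d/3\rfloor$ and $m=\lceil C_0L\rceil$, where $C_0$ is a large absolute constant. For Theorem 2, use Option S with

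$$T=\Big\lfloor\min\Big\{\frac D{m^5},\frac{\Gamma^2}{m^{12}}\Big\}\Big\rfloor,\qquad\tau=\frac{m^9}{\Gamma^2}.$$

For Theorem 3, use Option E with

$$T=\Big\lfloor\min\Big\{\sqrt{\frac D{m^5}},\frac{\Gamma^2}{m^{12}}\Big\}\Big\rfloor,\qquad\tau=\frac{m^9T}{\Gamma^2}.$$

In both cases, let $J$ be the largest integer with $2^J\le\Delta/(\delta\epsilon m^5\sqrt T)$.

If $C$ is large in terms of $C_0$, then $T\ge2$ and $\tau\le1$. The condition $\Delta\ge\delta G$ gives $J\ge1$. The quantities $J$, $\log T$ and $\log(Q+1)$ are $O(L)$, where in Theorem 3 we let $Q$ be the stated budget. So all conditions on $m$ in Section 6 hold for large $C_0$. Finally, $n+2D+Jm\le d$. The loss ignores the unused coordinates, and $h$ constrains them to zero.

Put $\delta_0=\sqrt T/4$ and $\epsilon_0=1/(2m^2)$. Rescale $f_\xi$, $F$ and $h$ by

$$f(x)\ \longmapsto\ \frac{\epsilon\delta}{\epsilon_0\delta_0}\,f\Big(\frac{\delta_0}\delta x\Big).$$

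This multiplies distances by $\delta/\delta_0$ and subgradients by $\epsilon/\epsilon_0$. By Proposition 2, the rescaled problem satisfies

$$\mathbb EL_\xi^2=\frac{\epsilon^2}{\epsilon_0^2}\,O\Big(\frac{\Gamma^2}{m^5}\Big)=O\Big(\frac{G^2}m\Big),\qquad\phi(0)-\inf\phi=O\big(\delta\epsilon m^42^J\sqrt T\big)=O\Big(\frac\Delta m\Big).$$

So Assumptions 1 and 2 hold.

Suppose the output is a $(\gamma,\delta,\epsilon)$-PGSP for some $\gamma\le\delta/\epsilon$. By item 1 of Proposition 1, in the units of Section 6 it lies within distance $\delta_0$ of a point covered by Proposition 3. Since $\beta_{\rm root}$ is 1-Lipschitz, the output has $\beta_{\rm root}\ge\sqrt T-\delta_0>0$.

By Proposition 4, the algorithm therefore fails on $h$ whenever its budget is at most

$$\frac S{10\tau}=\Omega\Big(\frac{\sqrt T\,N_\star}{m^{14}}\Big)\ \text{samples (Option S)},\qquad\frac{\varsigma^2DTS}{10\tau}=\Omega\Big(\frac{d\sqrt T\,N_\star}{m^{14}}\Big)\ \text{evaluations (Option E)}.$$

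In Option S, $\sqrt T=\Omega(m^{-6}\min\{d^{1/2},\Gamma\})$. In Option E, $\sqrt T=\Omega(m^{-6}\min\{d^{1/4},\Gamma\})$. Since $m=O(L)$, both theorems follow. ∎
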